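# THE EFFECTIVE DIMENSION OF NONNEGATIVE KERNEL ESTIMATORS FOR MULTIVARIATE BOUNDED DATA

Claude

*Autonomous unpublished manuscript*

**Abstract**

We determine how accurately a nonnegative kernel can estimate a density with respect to a known measure on $[0,1]^d$ whose support is covered by $O(r^{-m})$ balls of radius $r$. For densities with a Lipschitz gradient, signed kernels attain a mean integrated squared error of order $n^{-4/(4+m)}$. For nonnegative kernels that integrate to one, we prove that the minimax error on the least favorable support has exact order $n^{-4/(4+D)}$, where $D$ solves an explicit recursion. If $m$ is an integer and $d=qm+j$ with $0\le j<m$, then $D=2m-(2m-j)2^{-q}$, and Lipschitz graphs are least favorable. The constraints therefore leave the rate unchanged when $m=d$ and cost a power of $n$ whenever $m<d$. For $m<d-1$, dropping the normalization replaces $d$ by $d-1$. The results extend to Hölder smoothness between one and two, with matching lower bounds for integer $m$. The main tool is a sharp bound on the number of affine pieces needed to approximate a Lipschitz convex function on a thin set. Applications to local averaging regression and to the empirical transport cost are given.

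*Key words and phrases.* Asymmetric kernels, nonnegative kernels, multivariate boundary bias, intrinsic dimension, minimax rate, convex approximation, local averaging.

## 1 Introduction

A kernel estimator for bounded data has to adjust its shape to the support. The boundary kernels of Müller and Stadtmüller (1999) do this on general domains, as do the local polynomial estimators of Bertin, Klutchnikoff, and Ouimet (2023) and Bertin and Klutchnikoff (2026). These methods use negative weights. The beta and gamma kernels of Chen (1999, 2000) are nonnegative, and the diffusion estimator of Botev, Grotowski, and Kroese (2010) also integrates to one. The minimax properties of beta, Dirichlet and gamma kernels are studied by Bertin and Klutchnikoff (2011), Bertin, Genest, Klutchnikoff, and Ouimet (2023), and Ouimet (2026).

Bouezmarni and Rombouts (2007) obtain the rate $n^{-4/(4+d)}$ on product supports with products of beta and gamma kernels. They regard nonnegativity as an advantage over boundary kernels, discuss point masses on the boundary, and propose more involved supports and regression as topics for further research. This raises a general question: when can the optimal rate be reached without negative weights?

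The question is most delicate for data on a set of dimension $m<d$, where every point is a boundary point. On smooth manifolds the rate is governed by $m$; see Pelletier (2005) and Bickel and Li (2007). On general sets, nearest neighbor averages adapt to the intrinsic dimension for smoothness at most one; see Kulkarni and Posner (1995) and Kpotufe (2011). For higher smoothness, Nakada and Imaizumi (2020) obtain rates governed by the box dimension, using neural networks. We know of no earlier result that says what nonnegative weights can achieve on such sets beyond smoothness one.

This paper answers the question for the mean integrated squared error, in the worst case over supports with covering numbers $O(r^{-m})$. For densities with a Lipschitz gradient, the best nonnegative kernel that integrates to one behaves as if the dimension were a number $D_d$. This number equals $m$ when $d=m$ and increases strictly to $2m$ as $d$ grows. On Lipschitz curves, for example, signed kernels give $n^{-4/5}$, while these kernels give $n^{-8/11}$ in the plane and $n^{-16/23}$ in space. As $d\to\infty$, the exponent tends to that of the ordinary histogram.

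The exponent comes from convex geometry. By the work of Dudley (1974) and Bronshtein and Ivanov (1975), a Lipschitz convex function on a cube is within $b$ of a maximum of $O(b^{-d/2})$ affine functions. We prove that on a set with covering numbers $O(r^{-m})$ the sharp order is $b^{-D_d/2}$.

The paper proceeds as follows. Section 2 defines the estimators and the effective dimension. Section 3 gives the upper and lower bounds, and Section 4 states the geometric theorem. Two applications are presented in Section 5, and Section 6 concludes. All proofs are in the Appendix.

## 2 Nonparametric estimator

Let $d\ge2$, and let $\mu$ be a known probability measure with support $S\subset[0,1]^d$. We observe independent variables $X_1,\dots,X_n$ with an unknown density $f$ with respect to $\mu$. The measure $\mu$ may be uniform on a domain, a surface or a fractal, and it may have atoms. Write $N(S,r)$ for the least number of balls of radius $r$ that cover $S$.

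**Assumptions on the support and the density**

**A1.** For some $0<m\le d$ and $A\ge1$, we have $N(S,r)\le Ar^{-m}$ for $0<r\le1$. The class of such measures is $\mathcal M(m,A)$.

**A2.** For some $1<\beta\le2$ and $L\ge2$, the density belongs to $H(\beta,L)$. This is the class of continuously differentiable functions $g$ on $[0,1]^d$ with $|g|\le L$, $|\nabla g|\le L$ and
$$|g(y)-g(x)-\nabla g(x)\cdot(y-x)|\le L|y-x|^\beta .$$

A kernel is any measurable function $k$ on $S\times S$. It may depend on $n$ and $\mu$, but not on the data. The estimator and its maximal risk are
$$\hat f(x)=\frac1n\sum_{i=1}^n k(x,X_i),\qquad R_n(k,\mu)=\sup_f E\int(\hat f-f)^2d\mu,$$
where the supremum runs over the densities satisfying A2. We write $Kg(x)=\int k(x,y)g(y)\,d\mu(y)$ and $\|k\|^2=\iint k^2\,d\mu\,d\mu$.

A kernel is *proper* if $k\ge0$ and $\int k(x,y)\,d\mu(x)=1$ for almost every $y$. In that case $\hat f$ is a probability density. The separate condition $K1=1$ says that $\hat f$ is unbiased for the uniform density $f=1$. The product beta kernel is nonnegative and satisfies $K1=1$, but it is not proper.

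We choose the kernel by minimizing a bound on the risk, in the spirit of Sacks and Ylvisaker (1978). Put
$$a_k(x)=\int k(x,y)(y-x)\,d\mu(y),\qquad c_k(x)=\int k(x,y)|y-x|^\beta d\mu(y),$$
$$J_n(k)=\int\left(|a_k|^2+c_k^2\right)d\mu+\frac{\|k\|^2}{n}.$$
Let $k_n^+$ minimize $J_n$ over the nonnegative kernels with $K1=1$, and let $k_n^P$ minimize it over the proper kernels with $K1=1$. Both constraint sets are nonempty, closed and convex in $L^2(\mu\otimes\mu)$, and $J_n$ is continuous and strongly convex. The minimizers therefore exist and are unique. They require no bandwidth and no knowledge of $m$.

To define the effective dimension, let $\kappa$ be the continuous function on $\mathbb R$ that is affine between consecutive integers and satisfies
$$\kappa(t)=t\quad(t\le0),\qquad 2\kappa(j)=m+\kappa(j-m)\quad(j=0,1,2,\dots).\tag{1}$$
These equations determine $\kappa(1),\kappa(2),\dots$ in turn. Set
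$$D_d=2\kappa(d).$$
If $m$ is an integer and $d=qm+j$ with $0\le j<m$, then $D_d=2m-(2m-j)2^{-q}$. If $m\le1$, then $D_d=2m\{1-(m/(m+1))^d\}$. In general $D_d=d$ for $d\le m$, while $m<D_d<2m$ for $d>m$. Table 1 gives some values.

Table 1: The effective dimension $D_d$.

| | $d=2$ | $d=3$ | $d=4$ | $d=5$ | $d\to\infty$ |
|---|---|---|---|---|---|
| $m=1$ | 3/2 | 7/4 | 15/8 | 31/16 | 2 |
| $m=2$ | 2 | 5/2 | 3 | 13/4 | 4 |
| $m=3$ | | 3 | 7/2 | 4 | 6 |

For smoothness $\beta$, the effective dimensions of proper and of nonnegative kernels are
$$D^P=m+(\beta-1)(D_d-m),\qquad D^+=m+(\beta-1)(D_{d-1}-m)_+ .$$
For $\beta=2$ they reduce to $D_d$ and $\max(m,D_{d-1})$.

## 3 Convergence properties

Unless stated otherwise, $c$ and $C$ are positive constants depending only on $d,m,A,\beta,L$. We take $n\ge3$, and put $\lambda_n=\log n$ if $m=d-1$ and $\lambda_n=1$ otherwise. The first theorem bounds the risk of the two estimators.

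**Theorem 1. Mean integrated squared error**

*For every $\mu\in\mathcal M(m,A)$,*

*(a)* $R_n(k_n^P,\mu)\le C\,n^{-2\beta/(2\beta+D^P)}$;

*(b)* $R_n(k_n^+,\mu)\le C\,(\lambda_n/n)^{2\beta/(2\beta+D^+)}$.

The next theorem shows when these exponents are optimal. A *graph measure* is the image of Lebesgue measure on $[0,1]^m$ under $t\mapsto(t,\varphi(t))$, where the Lipschitz constant of $\varphi$ is bounded in terms of $d$.

**Theorem 2. Lower bounds**

*Suppose that $\beta=2$ or that $m$ is an integer. There is a constant $A_0=A_0(d,m)$ such that, for $A\ge A_0$ and all large $n$,*
$$\sup_{\mu\in\mathcal M(m,A)}\ \inf_{k\text{ proper}}R_n(k,\mu)\ge c\,n^{-2\beta/(2\beta+D^P)},$$
$$\sup_{\mu\in\mathcal M(m,A)}\ \inf_{k\ge0}R_n(k,\mu)\ge c\,n^{-2\beta/(2\beta+D^+)}.$$
*If $m$ is an integer, each bound holds with a graph measure. This measure can be chosen independently of $n$ if the right-hand side is multiplied by $(\log n)^{-8}$.*

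Under the conditions of Theorem 2, the upper and lower bounds agree up to constants, except for the logarithm in Theorem 1(b) when $m=d-1$. For $m<d-1$, the requirement that the estimator integrate to one costs exactly one ambient dimension.

**Remark 1.** The loss is caused by the sign constraint. Let $k$ be the kernel of the orthogonal projection in $L^2(\mu)$ onto the functions that are affine on each cube of a grid of side $h$. Its squared bias is $O(h^{2\beta})$, and $\|k\|^2$ equals its rank, which is $O(h^{-m})$. Signed kernels thus attain $n^{-2\beta/(2\beta+m)}$ throughout $\mathcal M(m,A)$. Projecting this estimate onto the set of densities keeps the rate, but the result is no longer a kernel estimator. Theorem 2 does not cover such nonlinear corrections.

**Remark 2.** Every probability measure on the cube satisfies A1 with $m=d$. For $\beta=2$, the estimator based on $k_n^P$ therefore has risk $O(n^{-4/(4+d)})$ whatever the boundary and the point masses. It is always a density, and it is unbiased for the uniform density.

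**Remark 3.** There is no loss on smooth manifolds. Suppose that $S$ is covered by finitely many injective $C^2$ images of $[0,1]^m$. Split $S$ into Borel parts accordingly, and apply Theorem 1(a) in each chart with ambient dimension $m$ (its proof also covers dimension one). This gives the rate $n^{-2\beta/(2\beta+m)}$. By Theorem 2, Lipschitz charts do not suffice.

## 4 Convex functions on thin sets

Let $u$ be a convex function with subdifferential $\partial u$. We call a set $V$ *$b$-flat* for $u$ if
$$(q-q')\cdot(y-y')\le b\qquad\text{for all }y,y'\in V,\ q\in\partial u(y),\ q'\in\partial u(y').$$
The following theorem is the source of the exponent $D_d$. Part (a) is stated for several sets at once because it is used in that form.

**Theorem 3. Piecewise affine approximation**

*Let $d\ge1$, $m>0$ and $0<b\le1$. Here $c$ and $C$ depend only on $d$.*

*(a) Let $(S_Q)$ be a finite family of subsets of $\mathbb R^d$ with $\sum_Q N(S_Q,r)\le Ar^{-m}$ for $0<r\le1$. Let each $u_Q$ be convex and 1-Lipschitz on $\mathbb R^d$. Then each $S_Q$ can be covered by open sets that are $b$-flat for $u_Q$, using at most $CAb^{-D_d/2}$ sets in all.*

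*(b) If $N(S,r)\le Ar^{-m}$ for $0<r\le1$, every 1-Lipschitz convex function is within $b$, on $S$, of a maximum of at most $CAb^{-D_d/2}$ affine functions. Conversely, for every $b$ there are a set $S\subset[0,1]^d$ satisfying this condition with $A\le C$, and a 1-Lipschitz convex function, for which $cb^{-D_d/2}$ affine functions are necessary.*

The proof uses a functional version of Macbeath regions (see Bárány and Larman, 1988) and the map $(x,p)\mapsto x+p$ of Minty (1962). The new step is to compare volumes under the maps $(x,p)\mapsto x/r+p$ at several scales $r$, which are dictated by (1). Every region turns out to have a large image at one of these scales.

## 5 Applications

The first application is to regression with an unknown design. Let $Y_i=g(X_i)+\xi_i$, where the $X_i$ are independent with law $\mu$. The errors are independent of each other and of the design, with mean zero and variance one. A *local averaging* estimator is $\hat g(x)=\sum_iW_i(x)Y_i$, with weights that are nonnegative, sum to one and do not depend on the responses (Stone, 1977). Its risk is $\sup_{g\in H(\beta,L)}E\int(\hat g-g)^2d\mu$.

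This class contains the Nadaraya–Watson estimator with a nonnegative kernel and the nearest neighbor estimators. It also contains the purely random forests of Arlot and Genuer (2014) and Mourtada, Gaïffas, and Scornet (2020), which reach second-order rates away from the boundary for regular designs. Nonnegative weights matter because they give valid estimates of conditional distributions; see Hall, Wolff, and Yao (1999).

**Theorem 4. Local averaging with unknown support**

*(a) Let $W(x)$ be the probability vector that minimizes*
$$\Big|\sum_iW_i(X_i-x)\Big|^2+\Big(\sum_iW_i|X_i-x|^\beta\Big)^2+\sum_iW_i^2.\tag{2}$$
*For every $\mu\in\mathcal M(m,A)$, the risk is at most $C(\lambda_n/n)^{2\beta/(2\beta+D^+)}$.*

*(b) Under the conditions of Theorem 2, its lower bounds for nonnegative kernels hold for every local averaging estimator, even if the weights depend on $\mu$ and on independent randomization.*

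The second application is to the squared Wasserstein distance $\mathcal W_2^2$. Let $\mu_n$ be the empirical measure of a sample from $\mu$. In high dimension, the error of the empirical cost is known to be $O(n^{-2/d})$ (Chizat, Roussillon, Léger, Vialard, and Peyré, 2020). Hundrieser, Staudt, and Munk (2024) obtain $O(n^{-2/m})$ on smooth surfaces and $O(n^{-1/m})$ under a covering condition alone. The exact exponent under A1 lies between the last two.

**Theorem 5. Empirical transport cost**

*Suppose that $D_d>4$ and $A\ge A_0$. For all large $n$,*
$$c\,n^{-2/D_d}\le\sup_{\mu,\nu}E\left|\mathcal W_2^2(\mu_n,\nu)-\mathcal W_2^2(\mu,\nu)\right|\le C\left(\frac{\log n}{n}\right)^{2/D_d},$$
*where $\mu$ ranges over $\mathcal M(m,A)$ and $\nu$ over the probability measures on $[0,1]^d$.*

## 6 Conclusion

For densities with a Lipschitz gradient, we have found the exact worst-case order of the risk of proper kernel estimators under a covering condition on the support. It matches the rate of signed kernels when $m=d$ and is polynomially slower when $m<d$. The same recursion gives the exponents for unnormalized nonnegative kernels, local averaging, and the approximation of convex functions.

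Some questions remain open. We have not determined the exponent in general when $m$ is fractional and $\beta<2$, nor the exact logarithmic factor for unnormalized kernels when $m=d-1$. Our kernels solve quadratic programs, and their numerical performance has not been studied. It would also be useful to select $\beta$ from the data.

## Appendix

We write $\lesssim$ for inequality up to a constant. The proof of Theorem 1 uses Theorem 3(a), which depends only on the following lemma. Put $s_j=\kappa(j)-\kappa(j-1)$, so that $s_j=1$ for $j\le0$.

**Lemma 1.** *The function $\kappa$ is concave, and $0<s_j\le1/2$ for $j\ge1$. Moreover:*

*(a) If $0\le\gamma_1\le\dots\le\gamma_d\le1$, there is $s\in\{s_0,\dots,s_d\}$ such that*
$$\sum_{i=1}^d\min\{\gamma_i,(s-\gamma_i)_+\}\le\kappa(d)-m(1-s).$$

*(b) For every $s\in[0,1]$,* $\ \sum_{j=1}^d\min\{s_j,(2s_j-s)_+\}\le m(1-s)$.

*Proof.* Write $m=a+\theta$ with $a=\lfloor m\rfloor$. Taking differences in (1) gives
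$$2s_j=(1-\theta)s_{j-a}+\theta s_{j-a-1},\qquad j\ge1.$$
If $a=0$, then $s_j=(m/(m+1))^j$. If $a\ge1$, then $s_1=1/2$, and induction gives $0<s_{j+1}\le s_j$. This proves the first assertion. For integer $m$ we get $s_j=2^{-\lceil j/m\rceil}$. The properties of $D_d$ listed in Section 2 follow from these facts and (1).

(a) Put $\Gamma_l=\gamma_1+\dots+\gamma_l$, and let $l\in\{0,\dots,d\}$ minimize $\Gamma_l+\kappa(d-l)$. Let $s$ be the left derivative of $\kappa$ at $d-l-m$. Since the $\gamma_i$ increase, there is $l'\in\{l,\dots,d\}$ such that the sum in (a) is at most
$$\Gamma_l+\sum_{i>l}(s-\gamma_i)_+=\Gamma_l+(l'-l)s-(\Gamma_{l'}-\Gamma_l).$$
Minimality gives $\Gamma_{l'}-\Gamma_l\ge\kappa(d-l)-\kappa(d-l')$. Concavity and (1) give
$$\kappa(d-l')\le\kappa(d-l-m)+s(l+m-l')=2\kappa(d-l)-m+s(l+m-l').$$
The sum is therefore at most $\Gamma_l+\kappa(d-l)-m(1-s)$. Finally, $\Gamma_l+\kappa(d-l)\le\kappa(d)$ by minimality.

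(b) Let $i$ and $i'$ count the indices $1\le j\le d$ with $s_j\ge s$ and with $2s_j\ge s$, respectively. By (1), the sum equals
$$2\kappa(i')-\kappa(i)-(i'-i)s=m(1-s)+\{\kappa(i'-m)-s(i'-m)\}-\{\kappa(i)-si\}.$$
The function $\kappa(t)-st$ attains its maximum over $t\le d$ at $t=i$, which proves (b). ■

### Proof of Theorem 1

*Step 1: a dual problem.* If $k\ge0$ and $K1=1$, then $|Kf-f|\le L(|a_k|+c_k)$, and the integrated variance is at most $L\|k\|^2/n$. Hence $R_n(k,\mu)\lesssim J_n(k)$.

Fix $0<h\le1$. Let $M(h)=h^{-D^P}$ in case (a). In case (b) let $M(h)=h^{-D^+}$, multiplied by $\log(e/h)$ if $m=d-1$. We shall prove the following claim. For every $(v,w)$ in the unit ball of $L^2(\mu;\mathbb R^d\times\mathbb R)$, the relevant constraint set contains a kernel with
$$\|k\|^2\le C_1M(h),\qquad\iint k(x,y)\{v(x)\cdot(y-x)+w(x)|y-x|^\beta\}\,d\mu\,d\mu\le C_2h^\beta.\tag{3}$$

This claim suffices. The pairs $(a_k,c_k)$ arising from admissible kernels with $\|k\|^2\le C_1M(h)$ form a convex set. Let $z$ be the point of least norm in its closure. If $z\neq0$, every point of the set has inner product at least $\|z\|$ with $z/\|z\|$, so (3) gives $\|z\|\le C_2h^\beta$. Thus
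$$\min J_n\lesssim h^{2\beta}+M(h)/n.\tag{4}$$
It remains to take $h=n^{-1/(2\beta+D^P)}$ in case (a) and $h=(\lambda_n/n)^{1/(2\beta+D^+)}$ in case (b).

We shall repeatedly use
$$|z|^\beta\le h^\beta+|z|^2/R,\qquad R=h^{2-\beta}.\tag{5}$$

*Step 2: proof of (3) for proper kernels.* Define
$$E_0=\{|v|+|w|\le1\},\qquad E_l=\{2^{l-1}<|v|+|w|\le2^l\}\quad(l\ge1).$$
Then $\sum_l4^l\mu(E_l)\le9$. Put $h_l=2^{l/\beta}h$ and $R_l=h_l^{2-\beta}$. For each $l$ with $h_l\le1$, divide $E_l$ into blocks $E_l\cap Q$, where $Q$ runs over a grid of cubes of side $R_l$.

Consider a block of positive mass, and let $\nu$ be the normalized restriction of $\mu$ to it. With $x_Q$ a corner of $Q$, set
$$p(x)=2(x-x_Q)/R_l-2^{-l}v(x),\qquad |p(x)|\le C_0=2\sqrt d+1.$$
By (5), for $x$ and $y$ in the block, the expression in braces in (3) is at most
$$2^l\left\{h_l^\beta+p(x)\cdot(x-y)+\frac{|y-x_Q|^2-|x-x_Q|^2}{R_l}\right\}.\tag{6}$$

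We use the optimality criterion for quadratic transport (Villani, 2003, Chapter 2). Two compactly supported laws have a coupling $(P,Y)$ that maximizes $E(P\cdot Y)$, and $P\in\partial u(Y)$ almost surely for some convex $u$. This $u$ can be taken to be a supremum of affine functions whose slopes lie in the support of $P$. Consequently there are $X$ and $Y$, both with law $\nu$, and a $C_0$-Lipschitz convex function $u_Q$ such that
$$E\,p(X)\cdot Y\ge E\,p(X)\cdot X,\qquad p(X)\in\partial u_Q(Y)\ \text{ a.s.}$$

The sets $S_Q=(S\cap Q-x_Q)/R_l$ satisfy $\sum_QN(S_Q,r)\lesssim R_l^{-m}r^{-m}$ for $r\le1$. Apply Theorem 3(a) to these sets and the functions $u_Q(x_Q+R_l\,\cdot)/(C_0R_l)$, with $b=h_l^\beta/R_l$. It partitions the blocks of level $l$ into Borel cells that are $C_0h_l^\beta$-flat for the corresponding $u_Q$. The number of these cells is at most a constant times
$$R_l^{-m}(R_l/h_l^\beta)^{D_d/2}=h_l^{-D^P}.$$

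Let $(X',Y')$ be a conditionally independent copy of $(X,Y)$, given the cell that contains $Y$. Then
$$E\,p(X)\cdot(X-Y')\le E\,p(X)\cdot(Y-Y')=\tfrac12E\{p(X)-p(X')\}\cdot(Y-Y')\lesssim h_l^\beta.$$
Both $X$ and $Y'$ have law $\nu$, so the last term of (6) has mean zero at $(X,Y')$. The mean of (6) is therefore $\lesssim2^lh_l^\beta=4^lh^\beta$.

The density of $(X,Y')$ with respect to $\nu\otimes\nu$ is
$$\sum_V\frac{\Pr(Y\in V\mid X=x)\,1_V(y)}{\nu(V)},$$
where $V$ runs over the cells of positive mass. Its squared norm is $\sum_VE\{\Pr(Y\in V\mid X)^2\}/\nu(V)$, which is at most the number of cells. On the product of the block with itself, define $k$ as this density divided by the mass of the block. The squared norm of this part of $k$ in $L^2(\mu\otimes\mu)$ is the same number.

Merge the sets $E_l$ with $h_l>1$ into one last block, and use there the constant kernel equal to the reciprocal of its mass. This adds at most one to $\|k\|^2$. It adds at most $C\sum_{h_l>1}2^l\mu(E_l)\lesssim h^\beta$ to the integral in (3), because $2^lh^\beta>1$ for these $l$.

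Set $k=0$ between different blocks. Then $k$ is proper, $K1=1$, and
$$\|k\|^2\lesssim1+\sum_lh_l^{-D^P}\lesssim h^{-D^P}.$$
The integral in (3) is $\lesssim h^\beta\sum_l4^l\mu(E_l)\lesssim h^\beta$. This proves part (a).

*Step 3: a packing bound.* From now on $M$ is the function of case (b). Suppose that $x_1,\dots,x_N\in S$ and vectors $|v_i|\le1$ satisfy
$$v_i\cdot(x_j-x_i)+|x_j-x_i|^\beta>2h^\beta\qquad(j\ne i).\tag{7}$$
We show that $N\lesssim M(h)$. By (5), the vectors $\omega_i=Rv_i$ satisfy
$$\omega_i\cdot(x_j-x_i)+|x_j-x_i|^2>h^2.\tag{8}$$
The points with $|\omega_i|\le h$ are $h/2$-separated, so there are $O(h^{-m})$ of them.

Now fix $\rho=2^{-l}R>h$ and consider the points with $\rho/2<|\omega_i|\le\rho$. Group them by the position and sign of a coordinate of $\omega_i$ of largest modulus, and by the cubes of a grid of side $\rho/(4\sqrt d)$. Within one group, move the origin to a corner of the cube, and permute and reflect the coordinates. We may then write $x_i=(t_i,y_i)$ and $\omega_i=(\omega_i',\omega_i'')$ in $\mathbb R^{d-1}\times\mathbb R$, with $\omega_i''\ge\rho/(2\sqrt d)$.

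Let $x_j-x_i=(\tau,\eta)$, so that $|\eta|\le\omega_i''/2$. If $\eta\le0$, then (8) gives $\omega_i''|\eta|/2\le2\rho|\tau|$, and hence $|\eta|\le8\sqrt d\,|\tau|$. Exchanging $i$ and $j$ gives the same bound if $\eta>0$. Dividing (8) by $\omega_i''$, we obtain
$$\eta+\frac{\omega_i'}{\omega_i''}\cdot\tau+\frac{C|\tau|^2}{\rho}>\frac{h^2}{\rho}.$$
With $U_i=y_i+C|t_i|^2/\rho$ and $p_i=2Ct_i/\rho-\omega_i'/\omega_i''$, this reads
$$U_j-U_i-p_i\cdot(t_j-t_i)>h^2/\rho.$$

The convex function $u(t)=\max_i\{U_i+p_i\cdot(t-t_i)\}$ on $\mathbb R^{d-1}$ has a bounded Lipschitz constant. It satisfies $p_i\in\partial u(t_i)$ and $(p_i-p_j)\cdot(t_i-t_j)>2h^2/\rho$. A set that is $h^2/\rho$-flat for $u$ therefore contains at most one $t_i$.

After rescaling by $\rho$, the covering numbers of the projected groups sum to $O(\rho^{-m}r^{-m})$. Theorem 3(a) in dimension $d-1$, with $b=c(h/\rho)^2$, bounds the number of points at this scale by
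$$C\rho^{-m}(\rho/h)^{D_{d-1}}=Ch^{-m}(\rho/h)^{D_{d-1}-m}.$$
Since $R/h=h^{1-\beta}$, summing over $\rho$ gives $N\lesssim M(h)$. The sum is geometric unless $D_{d-1}=m$, that is, unless $m=d-1$. The bound also holds for $h>1$ if we put $M(h)=1$ there.

*Step 4: proof of (3) for nonnegative kernels.* Let $\bar v=v/(|v|+|w|)$, with $0/0=0$, and define
$$V_h(x)=\{y\in S:\bar v(x)\cdot(y-x)+|y-x|^\beta\le2h^\beta\},\qquad q_h(x)=\mu(V_h(x)).$$
We use an exchangeability argument as in Efron (1965). Draw $N+1$ independent points from $\mu$. Those whose set $V_h$ contains no other sample point satisfy (7). Hence
$$(N+1)\int(1-q_h)^Nd\mu\lesssim M(h).$$
Taking $N=\lfloor1/(2t)\rfloor$ gives $\mu\{q_h\le t\}\lesssim tM(h)$ for $0<t\le1$.

In this step put $h_l=2^{l/(4\beta)}h$. Let $l(x)$ be the least $l\ge0$ with $q_{h_l}(x)\ge2^{-l}/M(h)$. Since $q_{h_l}=1$ when $h_l\ge d$, this index is finite, and $l(x)=l\ge1$ implies $h_{l-1}<d$. For such $l$,
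$$\mu\{l(x)=l\}\lesssim2^{-l}M(h_{l-1})/M(h)\lesssim2^{-(1+c)l}.$$
Let $k(x,\cdot)$ be the uniform density on $V_{h_{l(x)}}(x)$. Then $K1=1$ and
$$\|k\|^2\le M(h)\sum_l2^l\mu\{l(x)=l\}\lesssim M(h).$$
By the Cauchy–Schwarz inequality, the integral in (3) is at most
$$2\int(|v|+|w|)\,h_{l(x)}^\beta\,d\mu\lesssim h^\beta\Big(\sum_l2^{l/2}\mu\{l(x)=l\}\Big)^{1/2}\lesssim h^\beta.$$
This proves part (b). ■

### Proof of Theorem 2

Define $\varepsilon(k)=\sup_{g\in H(\beta,1)}\|Kg-g\|_{L^2(\mu)}$. We may assume that $R_n(k,\mu)\le1$. The biases at the densities $1$ and $1+(g-\int g\,d\mu)/2$, together with the variance at the density $1$, give
$$\varepsilon(k)^2\le25R_n(k,\mu),\qquad\|k\|^2\le nR_n(k,\mu)+4.\tag{9}$$

**Lemma 2.** *Let $k\ge0$ be square integrable, $0<h\le1$, $\Lambda\ge1$, and let $W\subset S$ have positive mass. Let $U$ and $p$ be measurable and bounded by $\Lambda$, and put*
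$$G(x,y)=U(y)-U(x)-p(x)\cdot(y-x),$$
$$\Omega=\{(x,y)\in W\times S:\ G(x,y)\le h^\beta,\ |y-x|\le h\}.$$
*Assume that either (i) $k$ is proper and $G\ge0$ on $S\times S$, or (ii) $U\in H(\beta,\Lambda)$ and $G\ge0$ on $W\times S$. Then*
$$\varepsilon(k)\ge\frac{c\,\mu(W)h^\beta}{\Lambda}\qquad\text{or}\qquad\|k\|^2\ge\frac{\mu(W)^2}{4\,(\mu\otimes\mu)(\Omega)}.$$

*Proof.* Write $\varepsilon=\varepsilon(k)$, and let $\Pi$ be the measure with density $k$ with respect to $\mu\otimes\mu$. Constants and coordinate functions show that $K1-1$ and $a_k$ have $L^2$ norm $\lesssim\varepsilon$. In case (i),
$$\int_{W\times S}G\,d\Pi\le\int G\,d\Pi=\int\{U(1-K1)-p\cdot a_k\}\,d\mu\lesssim\Lambda\varepsilon.$$
In case (ii),
$$\int_{W\times S}G\,d\Pi=\int_W\{KU-U\,K1-p\cdot a_k\}\,d\mu\lesssim\Lambda\varepsilon.$$

For $\omega\in[-1,1]^d$, let $g_1(x)=\cos(\omega\cdot x/h)$ and $g_2(x)=\sin(\omega\cdot x/h)$. Both belong to $H(\beta,Ch^{-\beta})$. Therefore
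$$\int\Big\{1-\cos\frac{\omega\cdot(y-x)}h\Big\}d\Pi=\int\Big\{K1-1-\sum_{i=1}^2g_i(Kg_i-g_i)\Big\}d\mu\lesssim\varepsilon h^{-\beta}.$$
The average of the left integrand over $\omega$ is bounded below by a positive constant when $|y-x|>h$. Thus $\Pi\{|y-x|>h\}\lesssim\varepsilon h^{-\beta}$.

Since $\Pi(W\times S)\ge\mu(W)-\varepsilon$, Markov's inequality gives $\Pi(\Omega)\ge\mu(W)-C\Lambda\varepsilon h^{-\beta}$. If the first alternative fails, then $\Pi(\Omega)\ge\mu(W)/2$, and the Cauchy–Schwarz inequality gives the second. ■

For proper kernels put $d'=d$ and $D=D^P$. For nonnegative kernels put $d'=d-1$ and $D=D^+$. For small $h$ we construct examples with $W=S$, bounded $\Lambda$, and
$$(\mu\otimes\mu)(\Omega)\lesssim h^D.\tag{10}$$
Taking $h=n^{-1/(2\beta+D)}$ in Lemma 2 and using (9) then proves the two displayed bounds of the theorem.

If $m>d'$, then $D=m$. In this case take $U=0$ and $p=0$. For $\mu$ take Lebesgue measure if $m=d$, and otherwise the natural measure on the $d$-fold product of a self-similar Cantor set of dimension $m/d$. Both A1 and (10) hold.

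If $m\le d'$, we construct a measure on $[0,1]^{d'}$ and a convex function $u$, and take $p=\nabla u$. For proper kernels we use case (i) with $U=u$. For nonnegative kernels we append the coordinate $x_d=u(x_1,\dots,x_{d-1})$ and use case (ii) with $U(x)=x_d$. In both cases $G(x,y)=u(y)-u(x)-\nabla u(x)\cdot(y-x)$ on the support. Write $b=h^\beta$.

*Integer $m$.* Put $\ell_j=h^{\beta-2(\beta-1)s_j}$ for $j\ge1$. Then $\ell_j=h$ for $j\le m$, and $\ell_j^2=b\,\ell_{j-m}$ for $j>m$. Let $i(j)\in\{1,\dots,m\}$ be congruent to $j$ modulo $m$. For $t\in[0,1]^m$ define
$$x_j=t_j\quad(j\le m),\qquad x_j=\operatorname{dist}\big(t_{i(j)},\,2\ell_{j-m}\mathbb Z\big)\quad(m<j\le d').$$
Take $u(x)=\sum_{m<j\le d'}\chi_j(x_j)$, where $\chi_j(z)=z^2/\ell_{j-m}$ on $[0,\ell_{j-m}]$ and $\chi_j$ continues with slope 2 beyond this interval. The function $u$ is convex with bounded gradient on the cube, and it is $O(h)$ on the graph. We thus obtain a graph measure in both cases. On its support,
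$$G(x,y)=b\sum_{m<j\le d'}\frac{(y_j-x_j)^2}{\ell_j^2}.$$
Hence $(x,y)\in\Omega$ implies $|y_j-x_j|\le\ell_j$ for all $j\le d'$.

Fix $x$, and let $t'$ be the parameter of $y$. The constraint with index $i\le m$ confines $t_i'$ to an interval of length $2\ell_i$. Each further constraint $j=i+m,i+2m,\dots$ replaces every interval of length at most $2\ell_{j-m}$ by at most three intervals of length at most $2\ell_j$. By (1), $\kappa(d')-\kappa(d'-m)=m-\kappa(d')$. Therefore
$$\mu\{y:(x,y)\in\Omega\}\lesssim\prod_{j=d'-m+1}^{d'}\ell_j=h^{\beta m-2(\beta-1)(m-\kappa(d'))}=h^D,\tag{11}$$
which gives (10).

*Real $m$ and $\beta=2$.* Put $\ell_j=b^{1-s_j}$ and $N_j=\lfloor b^{-s_j}\rfloor$. Let $\mu$ be uniform on the grid $S$ below, and let $u$ be the quadratic function
$$S=\prod_{j=1}^{d'}\{0,\ell_j,\dots,(N_j-1)\ell_j\},\qquad u(x)=\frac b{2d}\sum_{j=1}^{d'}\frac{x_j^2}{\ell_j^2}.\tag{12}$$
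Since $s_j\le1/2$, the grid lies in the unit cube. On it, $0\le u\le1$ and the partial derivatives of $u$ lie in $[0,1/d]$. For $r=b^{1-s}$ with $0\le s\le1$, Lemma 1(b) gives
$$N(S,r)\lesssim\prod_j\min\{N_j,\,1+N_j\ell_j/r\}\lesssim b^{-m(1-s)}=r^{-m}.$$
For $r<b$ we have $N(S,r)\le b^{-\kappa(d')}\le r^{-m}$. So A1 holds, and it still holds after the coordinate $u$ is appended. The number of grid points is of order $b^{-\kappa(d')}=h^{-D}$. For each $x$, only a bounded number of points $y$ have $G(x,y)\le b$. This gives (10).

*A support independent of $n$.* Let $m\le d'$ be an integer, and let $\varphi_l$ be the Lipschitz map constructed above for $h=2^{-l}$. Consider the slabs
$$I_l=\{t\in[0,1]^m:\ 1/(2l+1)\le t_1\le1/(2l)\},\qquad l\ge l_0.$$
We have $|\varphi_l|\lesssim2^{-l}$, and $I_l$ is at distance at least $cl^{-2}$ from the later slabs. The map equal to $\varphi_l$ on each $I_l$ is therefore Lipschitz. Extend it to a Lipschitz map on $[0,1]^m$ with values in the unit cube, and let $\mu$ be its graph measure.

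Given $n$, choose $l$ so that $h=2^{-l}$ is of order $n^{-1/(2\beta+D)}$. Let $W$ be the part of the graph above the middle third of $I_l$, so that $\mu(W)$ is of order $l^{-2}$. Let $u$ be the convex function associated with $h$.

For proper kernels, keep $U=u$ and $p=\nabla u$. For nonnegative kernels, take $U(x)=x_d+Cl^2|x|^2$ and $p(x)=\nabla u(x)+2Cl^2x$. This adds $Cl^2|y-x|^2$ to $G$. For a large enough $C$, it makes $G$ nonnegative also when $x\in W$ and $y$ is not above $I_l$, because then $|y-x|\ge cl^{-2}$.

For large $n$, both points of every pair in $\Omega$ lie above $I_l$, so (11) applies. Lemma 2 with $\Lambda\lesssim l^2$ gives $\varepsilon(k)\ge cl^{-4}h^\beta$ or $\|k\|^2\ge cl^{-2}h^{-D}$. By (9), $R_n(k,\mu)\ge cl^{-8}h^{2\beta}$ in either case. ■

### Proof of Theorem 3

Constants in this proof depend only on $d$. It suffices to assume $b<1$ and to produce $2b$-flat sets. We first work with one pair $(S,u)=(S_Q,u_Q)$.

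*Step 1: local seminorms.* Let $u^*$ be the convex conjugate of $u$, and define
$$F(x,p)=u(x)+u^*(p)-x\cdot p\ \ge0,\qquad\Delta_x=\{p:F(x,p)\le b\}.$$
The set $\Delta_x$ is a compact convex subset of the unit ball $\mathbb B$, and it contains $\partial u(x)$. Put
$$\|z\|_x=b^{-1}\max_{p,p'\in\Delta_x}(p-p')\cdot z,\qquad V_x=\{y:\|y-x\|_x<1\}.$$

We claim that $\partial u(y)\subset\Delta_x$ for $y\in V_x$. Let $q\in\partial u(y)$ and $q_0\in\partial u(x)$. Then
$$F(x,q)=u(x)-u(y)+q\cdot(y-x)\le(q-q_0)\cdot(y-x)=:\tau.$$
If $\tau>b$, convexity of $F(x,\cdot)$ puts $q_0+(b/\tau)(q-q_0)$ in $\Delta_x$. This would give $\|y-x\|_x\ge1$. Hence $\tau\le b$, which proves the claim.

It follows that $V_x$ is $2b$-flat. In particular,
$$u(y)+u(y')-2u\big(\tfrac{y+y'}2\big)\le b\qquad(y,y'\in V_x).\tag{13}$$

Next we show that
$$\|y-x\|_x<\tfrac12\quad\Longrightarrow\quad\tfrac13\|\cdot\|_x\le\|\cdot\|_y\le3\|\cdot\|_x.\tag{14}$$
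For $p\in\Delta_y$, (13) gives
$$F(x,p)\le F(x,p)+F(2y-x,p)\le2F(y,p)+b\le3b.$$
Thus $q_0+(p-q_0)/3\in\Delta_x$, which gives the upper bound in (14). For $p\in\Delta_x$, the same argument with the points $y$ and $2x-y$ gives $F(y,p)\le3b$, and hence the lower bound.

*Step 2: reduction to a packing.* Call $x_1,\dots,x_N\in S$ a packing if the sets $O_i=\{y:\|y-x_i\|_{x_i}<1/10\}$ are disjoint. Write $\|\cdot\|_i=\|\cdot\|_{x_i}$. Step 4 bounds the size of every packing, so a maximal one exists.

If the packing is maximal and $x\in S$, there are $i$ and $y\in O_i$ with $\|y-x\|_x<1/10$. Applying (14) twice gives
$$\|x-x_i\|_i\le9\|x-y\|_x+\|y-x_i\|_i<1.$$
The sets $V_{x_i}$ therefore cover $S$, and it remains to count the points of a packing.

*Step 3: bounded overlap.* Apply John's ellipsoid theorem in the affine hull of $\Delta_{x_i}$. It provides a point $p_i$ and a symmetric positive semidefinite matrix $T_i$ such that
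$$p_i+T_i\mathbb B\subset\Delta_{x_i}\subset p_i+dT_i\mathbb B.$$
In particular $b\|z\|_i\le2d|T_iz|$, and the eigenvalues of $T_i$ are at most one. For $0<r\le1$ define
$$Z_i(r)=\Big\{p+\frac yr:\ p\in p_i+\tfrac12T_i\mathbb B,\ \ \|y-x_i\|_i\le\tfrac1{20},\ \ |y-x_i|\le r\Big\}.$$
We show that no point belongs to more than $C$ of these sets.

Suppose that $\tilde p_i+y_i/r$ is the same point for all $i\in I$, with $\tilde p_i$ and $y_i$ as in the definition of $Z_i(r)$. Since $\tilde p_i+\frac12T_i\mathbb B\subset\Delta_{x_i}$, we have for every $y$
$$u(y)-u(x_i)-\tilde p_i\cdot(y-x_i)\ge\tfrac12|T_i(y-x_i)|-b.$$
For $q\in\partial u(y_i)\subset\Delta_{x_i}$, we also have
$$u(y_i)-u(x_i)-\tilde p_i\cdot(y_i-x_i)\le(q-\tilde p_i)\cdot(y_i-x_i)\le b/20.$$
Subtracting these inequalities at $y=y_j$ gives
$$u(y_j)-u(y_i)-\tilde p_i\cdot(y_j-y_i)\ge\tfrac12|T_i(y_j-x_i)|-\tfrac{21}{20}b.$$
Add the same inequality with $i$ and $j$ exchanged. The left sides sum to
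$$(\tilde p_i-\tilde p_j)\cdot(y_i-y_j)=-|y_i-y_j|^2/r\le0.$$
Hence $|T_i(y_j-x_i)|\le5b$, and so $\|y_j-x_i\|_i\le10d$ for all $i,j\in I$.

In the seminorm $\max_{i\in I}\|\cdot\|_i$, the points $y_j$ thus have mutual distances at most $20d$. They also have mutual distances at least $1/20$, because $y_j\notin O_i$ for $j\ne i$. A volume comparison in the quotient by the null space of this seminorm gives $\#I\le(1+800d)^d$.

*Step 4: counting.* Let $\alpha_1\ge\dots\ge\alpha_d$ be the eigenvalues of $T_i$. The admissible vectors $y-x_i$ in the definition of $Z_i(r)$ include an ellipsoid with the same axes as $T_i\mathbb B$ and with semi-axes $\min\{r,b/(40d\alpha_j)\}$. The sum of two coaxial ellipsoids contains the ellipsoid whose semi-axes are the sums of theirs. Therefore
$$\operatorname{vol}Z_i(r)\ge c\prod_{j=1}^d\max\Big\{\alpha_j,\ \min\Big(1,\frac b{\alpha_jr}\Big)\Big\}.$$
Write $\max(\alpha_j,b)=b^{\gamma_j}$, and let $r=b^{1-s}$ with $0\le s\le1$. The $j$th factor is then $b^{\min\{\gamma_j,(s-\gamma_j)_+\}}$. By Lemma 1(a), we can assign to each $i$ a value $s\in\{s_0,\dots,s_d\}$ such that
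$$\operatorname{vol}Z_i(r)\ge c\,b^{\kappa(d)}r^{-m},\qquad r=b^{1-s}.$$

Fix $s$, and consider the points assigned to it that lie in a given ball of radius $r$. Their sets $Z_i(r)$ lie in a common ball of radius 3. By Step 3, there are at most $Cb^{-\kappa(d)}r^m$ such points. All the sets $S_Q$ together require at most $Ar^{-m}$ balls of radius $r$. Summing over these balls and over the values of $s$ gives $CAb^{-\kappa(d)}$ points in all. This proves (a).

*Step 5: proof of (b).* In each $b$-flat set choose a point $y$ and $q\in\partial u(y)$. For $y'$ in the same set and $q'\in\partial u(y')$,
$$0\le u(y')-u(y)-q\cdot(y'-y)\le(q'-q)\cdot(y'-y)\le b.$$
The maximum of these supporting affine functions is the required approximation.

For the converse, take $S$ and $u$ from (12) with $d'=d$. On $S$, the function $u$ agrees with the maximum of its tangent planes at the grid points, which is convex and 1-Lipschitz. Let $\psi$ be an affine function with $\psi\le u+b$ on $S$. At every grid point where $\psi\ge u-b$, the function $u-\psi$ is within $2b$ of its minimum over $S$. But $u-\psi$ is a sum of univariate quadratics with second differences $b/d$ along the grid, so there are at most $C$ such points. Since $\#S\ge cb^{-D_d/2}$, the assertion follows. ■

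### Proof of Theorem 4

(a) Let $X_0$ be an independent point with law $\mu$. The risk is at most a constant times the expected minimum of (2) at $x=X_0$.

The empirical measure of $X_0,\dots,X_n$ belongs to $\mathcal M(m,A)$. Let $k$ be its kernel $k_{n+1}^+$, and put $W_{ij}=k(X_i,X_j)/(n+1)$. Each row of this matrix is a probability vector. Let $e_i$ be the value of (2) for row $i$ at $x=X_i$, with sums over all $n+1$ points. The average of the $e_i$ equals $J_{n+1}(k)$, which is bounded by (4).

If $W_{ii}\le1/2$, delete this weight and renormalize the row. This multiplies $e_i$ by at most four. If $W_{ii}>1/2$, then $e_i>1/4$, and any probability vector on the other points has value at most $C\le4Ce_i$. In both cases the minimum of (2) at $X_i$, based on the other $n$ points, is $\lesssim e_i$. Exchangeability completes the proof of (a).

(b) Given weights with risk $\mathcal R$, define
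$$k(x,y)=\sum_{i=1}^nE\{W_i(x)\mid X_i=y\}\ge0.$$
Then $Kg(x)=E\sum_iW_i(x)g(X_i)$, so $\varepsilon(k)^2\le\mathcal R$ by Jensen's inequality. The risk at $g=0$ gives
$$\|k\|^2\le n\int E\sum_iW_i(x)^2\,d\mu(x)\le n\mathcal R.$$
Thus (9) holds with $\mathcal R$ in place of $R_n(k,\mu)$, and the proof of Theorem 2 applies. ■

### Proof of Theorem 5

Write $D=D_d$, and let $\mathcal U$ be the class of $\sqrt d$-Lipschitz convex functions that vanish at the origin. Kantorovich duality gives
$$\left|\mathcal W_2^2(\mu_n,\nu)-\mathcal W_2^2(\mu,\nu)\right|\le\Big|\int|x|^2d(\mu_n-\mu)\Big|+2\sup_{u\in\mathcal U}\Big|\int u\,d(\mu_n-\mu)\Big|.$$
Round the coefficients of the affine functions in Theorem 3(b). This shows that the metric entropy of $\mathcal U$ at accuracy $b\le1$, in the supremum norm on $S$, is $\lesssim b^{-D/2}\log(2/b)$. For $0<\delta\le1/2$, Dudley's entropy bound then shows that the expectation of the right side is at most a constant times
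$$\delta+n^{-1/2}\int_\delta^1b^{-D/4}\sqrt{\log(2/b)}\,db.$$
Since $D>4$, the choice $\delta=(\log n/n)^{2/D}$ gives the upper bound.

For the lower bound, take $\mu$ and $u$ from (12) with $d'=d$. Choose $b$ of order $n^{-2/D}$ so that $\#S\ge2n$, and let $\nu$ be the image of $\mu$ under $\nabla u$. With $G(x,y)=u(y)-u(x)-\nabla u(x)\cdot(y-x)$, we can write
$$|y-\nabla u(x)|^2=2G(x,y)+F_1(x)+F_2(y)$$
for suitable functions $F_1$ and $F_2$. Hence, for every probability measure $\mu'$ on $S$,
$$\mathcal W_2^2(\mu',\nu)=2\min_\pi\int G\,d\pi+\int F_1\,d\mu+\int F_2\,d\mu',$$
where $\pi$ runs over the couplings of $\mu$ and $\mu'$.

The minimum is zero for $\mu'=\mu$. For $\mu'=\mu_n$ it is at least $b/(4d)$, because at least half of the grid points are unobserved and $G\ge b/(2d)$ off the diagonal. Since $E\int F_2\,d\mu_n=\int F_2\,d\mu$, the bias is at least $b/(2d)$. ■
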